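# A Classification of Natural Laplacians by Their Stability under Rough Metric Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic neural operators build their linear layers from functions of a Laplacian on a feature bundle. Gauge equivariance leaves the choice of this Laplacian open. We show that stability under rough perturbations of the metric restricts it severely. We consider all operators $L=\nabla^*\nabla+Q(R)$ on tensor and spinor bundles over closed oriented manifolds of dimension $d\ge2$, where $Q(R)$ is Hermitian, equivariant and linear in the curvature. For each one, we determine the exponents $\alpha\in[0,1]$ for which the spectrum is continuous in the $C^\alpha$ topology on metrics.

For $d\ge3$ there are exactly three possibilities. Sums of summands of the Hodge Laplacian are stable for all $\alpha$. The remaining summands of squared twisted Dirac operators are stable exactly for $\alpha>1/2$. All other operators are stable only for $\alpha=1$. On surfaces, the second class is also stable for all $\alpha$. In the stable range, the resolvent satisfies a Lipschitz bound in the $L^2$ operator norm. Outside it, the spectrum is discontinuous at every metric.

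## 1 Introduction

An operator learned on one geometry is often evaluated on a slightly different one. The two metrics may assign almost equal lengths to all curves while having very different curvatures. It is therefore important to know how many derivatives of the metric must be controlled for the output to remain close.

Gauge-equivariant networks allow features in arbitrary representations of the rotation group (Cohen et al., 2019). Each feature type carries many natural Laplacians. On vector fields, the connection Laplacian underlies vector diffusion maps and the vector heat method (Singer and Wu, 2012; Sharp et al., 2019). The intrinsic neural operators of Cheng (2026) use the Hodge Laplacian. Cheng proves stability in Sobolev norms under $C^r$ perturbations of the metric, with $r\ge2$. That argument applies equally to the connection Laplacian, so it gives no reason to prefer one operator to the other.

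Stronger results are known for particular operators. The eigenvalues of the Hodge Laplacian are $C^0$-continuous (Dodziuk, 1982), and its holomorphic functional calculus satisfies a Lipschitz estimate in the uniform norm of the metric (Axelsson et al., 2006). Dirac eigenvalues are $C^1$-continuous (Bär, 1996; Nowaczyk, 2013; Latrémolière, 2026). Bandara et al. (2018) treat the Dirac operator under uniformly small perturbations with bounded first derivatives. In the other direction, scalar curvature is very flexible under $C^0$ perturbations (Lohkamp, 1995). Downes et al. (2013) computed the second variation of the Dirac eigenvalue of smallest modulus on the flat 3-torus, and the exponent $1/2$ is already visible in the scaling of their formula.

We address the converse question: which operators can be stable? For operators $\nabla^*\nabla+Q(R)$ with $Q$ linear in the curvature, on closed oriented manifolds, we prove the following.

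1. Continuity of the spectrum in $C^\alpha$, for one $\alpha<1$ and at one metric, forces the operator to be a summand of a squared twisted Dirac operator.
2. If $d\ge3$, continuity for one $\alpha\le1/2$ forces the features to be differential forms and the operator to be the Hodge Laplacian.
3. On surfaces, every summand of a squared twisted Dirac operator is $C^0$-stable.
4. These restrictions are sharp, and no multiplier that is nonzero on $[0,\infty)$, continuous and decaying avoids them on the flat torus.

The proof tests the operator on finely layered metrics. Stability forces an effective potential to vanish, which gives two quadratic identities for $Q$. The central step, Theorem 4.2, constructs a Clifford module from these identities.

Several tools are borrowed. The correctors come from periodic homogenization (Bensoussan et al., 1978), and the area effect in Section 6.3 is familiar from rough paths (Lyons, 1998). One of the two identities defines the anticommutator spin algebra, whose relation to $\mathfrak{su}(2)$ is known (Arik and Kayserilioglu, 2003).

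## 2 Problem Setup and Target Operators

### 2.1 Geometric and Functional-Analytic Setting

Let $(\mathcal M,g)$ be a closed, connected, oriented Riemannian manifold of dimension $d\ge2$. All metrics are smooth. A *feature type* is a nonzero finite-dimensional unitary representation $(V,\rho)$ of $\mathrm{Spin}(d)$. Real representations are complexified. If $\rho$ does not factor through $\mathrm{SO}(d)$, we assume that $\mathcal M$ is spin and fix a spin structure. The associated bundle carries the Levi-Civita connection $\nabla$. Norms without a subscript are $L^2$ norms or $L^2$ operator norms, and $\{X,Y\}=XY+YX$.

We identify $\Lambda^2\mathbb R^d$ with $\mathfrak{so}(d)$ by $(x\wedge y)z=\langle x,z\rangle y-\langle y,z\rangle x$, and write $\rho_{ij}=\rho(e_i\wedge e_j)$. The eigenvalues of $i\rho_{12}$ are called the *weights* of $V$.

A *plane* is a bivector $P=x\wedge y$ with $x,y$ orthonormal. The tensor $P\otimes P$ is the curvature operator of $S^2\times\mathbb R^{d-2}$. These tensors span the space $\mathcal R$ of algebraic curvature tensors, because sectional curvatures determine the curvature.

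### 2.2 Natural Laplacians

**Definition 2.1 (Natural Laplacian).** Let $Q$ be an equivariant linear map from $\mathcal R$ to the Hermitian endomorphisms of $V$. The natural Laplacian of the pair $(V,Q)$ is
$$L=\nabla^*\nabla+Q(R_g).$$
We write $q(P)=Q(P\otimes P)$, $q_{ij}=q(e_i\wedge e_j)$ and $a_{ij}=\frac12-q_{ij}$. A *summand* is the restriction to a subspace invariant under both $\rho$ and $Q$.

The orthogonal complement of a summand is again a summand. The Weitzenböck formulas (Lawson and Michelsohn, 1989, §II.8) give three examples.

- The connection Laplacian has $q=0$.
- The Hodge Laplacian on $\Lambda^*\mathbb C^d$ has $q(P)=-\rho(P)^2$.
- Let $S$ be a Clifford module with $\gamma(x)$ skew-Hermitian and $\gamma(x)^2=-|x|^2$, and let $E$ be a feature type. Put $\gamma_i=\gamma(e_i)$ and $\gamma(e_i\wedge e_j)=\gamma_i\gamma_j$ for $i\ne j$. On $S\otimes E$ we have $\rho(P)=\frac12\gamma(P)+\rho^E(P)$. The square of the twisted Dirac operator $D=\sum_i\gamma_i\nabla_i$ has
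$$q(P)=-\gamma(P)\rho(P),\qquad a_{ij}=\gamma_i\gamma_j\rho^E_{ij}.\tag{2.1}$$

**Definition 2.2 (Hodge and Dirac type).** A natural Laplacian has *Hodge type* if its pair $(V,Q)$ is equivalent to a direct sum of summands of the Hodge Laplacian. It has *Dirac type* if it is equivalent to a summand of some $D^2$ as above.

Dirac type is preserved by direct sums. It includes Hodge type, since $d+d^*$ is a twisted Dirac operator. If $V$ factors through $\mathrm{SO}(d)$, we discard the part of $E$ on which $-1\in\mathrm{Spin}(d)$ acts trivially. Then $D$ is defined without a spin structure.

### 2.3 Metric Perturbation Model and Stability Objective

Every metric has the form $g_h=g(e^h\cdot,e^h\cdot)$, where $h$ is a symmetric endomorphism field. The map $e^{-h}$ carries $g$-orthonormal frames to $g_h$-orthonormal frames, and so identifies the associated bundles (Bourguignon and Gauduchon, 1992). Multiplication by $e^{\operatorname{tr}h/2}$ makes this identification unitary on $L^2$. We write $L_h$ and $D_h$ for the operators of $g_h$, transported to the $L^2$ space of $g$. For small perturbations, $\|h\|_{C^\alpha}$ is comparable to $\|g_h-g\|_{C^\alpha}$.

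**Definition 2.3 (Stability and instability).** Let $\alpha\in[0,1]$. We call $L$ *$C^\alpha$-stable at $g$* if there are $c,C,\delta>0$ such that $\|h\|_{C^\alpha}\le\delta$ implies
$$L_h+c\ge1,\qquad \|(L_h+c)^{-1}-(L+c)^{-1}\|\le C\|h\|_{C^\alpha}.$$
We call $L$ *$C^\alpha$-unstable at $g$* if there are $h_n\to0$ in $C^\alpha$ and an index $k$ such that the $k$-th eigenvalue of $L_{h_n}$ does not converge to that of $L$.

By the min–max principle, the two properties exclude each other. Instability does not depend on how the bundles are identified.

Call a coefficient *universal* if it is a smooth equivariant function of the value $h(x)$ and does not depend on $(\mathcal M,g)$.

**Lemma 2.4 (Local form of the perturbed operators).** We have
$$D_h=\sum_j\gamma(e^{-h}e_j)\nabla_j+F(h)\nabla h,\tag{2.2}$$
$$L_h=\nabla^*e^{-2h}\nabla+\nabla^*\!\circ\beta+\beta^*\nabla+\kappa+Q_h(R_g).\tag{2.3}$$
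Here $F$ and $Q_h$ are universal, and $Q_0=Q$. The bundle maps $\beta:V\to T^*\otimes V$ and $\kappa:V\to V$ are respectively linear and quadratic in $\nabla h$, with universal coefficients.

*Proof.* By the Koszul formula, the transported Levi-Civita connection is $\nabla+\omega$, where $\omega$ is linear in $\nabla h$ with universal coefficients. The volume factor adds a term of the same kind. This gives (2.2), and shows that the connection Laplacian has the form (2.3).

The new curvature is $R_g+d^\nabla\omega+\omega\wedge\omega$, evaluated on the frame $e^{-h}e_i$. Extend $Q$ to $\Lambda^2\otimes\Lambda^2$ by orthogonal projection. Up to terms quadratic in $\nabla h$, the contribution of $d^\nabla\omega$ is a divergence $\sum_j\nabla_jY_j$, with $Y_j$ Hermitian and linear in $\nabla h$. Multiplication by this divergence equals $-\nabla^*\!\circ Y-Y^*\nabla$. ∎

## 3 Layered Metrics and the Two Obstructions

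This section computes both operators on metrics that vary in one direction. The computation produces the two algebraic quantities that govern stability.

Let $K$ be a symmetric matrix with $Ke_1=0$. Let $e_2,\dots,e_d$ be an orthonormal eigenbasis of $e_1^\perp$, with eigenvalues $k_i$. Define
$$A(K)=\sum_{i\ge2}k_ia_{1i},$$
$$W(K)=-\sum_{i\ge2}k_i^2\,(q_{1i}^2+\rho_{1i}^2)+\sum_{2\le i<j}k_ik_j\big(a_{ij}-\{a_{1i},a_{1j}\}\big).\tag{3.1}$$
The map $A$ is linear in $K$, because $y\mapsto q(e_1\wedge y)$ is a quadratic form. For two such matrices, put
$$\Xi(K_1,K_2)=[A(K_1),A(K_2)]-\rho([K_1,K_2]).\tag{3.2}$$

**Lemma 3.1 (Layered metrics).** On the flat torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with trivial spin structure, let $h$ depend only on $t=x^1$ and satisfy $he_1=0$. Write $(e^h)'e^{-h}=K+N$ with $K$ symmetric and $N$ skew. On sections depending only on $t$,
$$D_h=\gamma_1\big(\partial_t-\rho(N)-A(K)\big).\tag{3.3}$$
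If $h$ is diagonal, then on such sections every natural Laplacian satisfies
$$L_h=\big(\partial_t-A(K)\big)^*\big(\partial_t-A(K)\big)+W(K).\tag{3.4}$$

*Proof.* For $v\perp e_1$, put $f(v)=e^{-h}v$. Then $\nabla_{f(v)}\partial_t=f(Kv)$ and $[\partial_t,f(v)]=-f((K+N)v)$. The slices $t=\text{const}$ are flat. Hence the connection form is $-N$ on $\partial_t$ and $e_1\wedge Kv$ on $f(v)$. The volume factor replaces $\partial_t$ by $\partial_t-\frac12\operatorname{tr}K$. By (2.1), $\sum_ik_i\gamma_i\rho_{1i}=\gamma_1\sum_ik_iq_{1i}$, and (3.3) follows.

If $h$ is diagonal, then $N=0$ and the curvature operator is diagonal. Its entries are $-k_i'-k_i^2$ on $e_1\wedge e_i$ and $-k_ik_j$ on $e_i\wedge e_j$. Before the volume factor is included,
$$\nabla^*\nabla=-\partial_t^2-(\operatorname{tr}K)\partial_t-\sum_ik_i^2\rho_{1i}^2.$$
Therefore
$$L_h=-\partial_t^2+A(K')+\tfrac14(\operatorname{tr}K)^2-\sum_ik_i^2(\rho_{1i}^2+q_{1i})-\sum_{i<j}k_ik_jq_{ij}.$$
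Subtracting $-\partial_t^2+A(K')+A(K)^2$ leaves (3.1). ∎

**Discussion.** By equivariance, $W$ vanishes identically if and only if every orthonormal basis satisfies
$$q_{12}^2=-\rho_{12}^2,\qquad \{a_{12},a_{13}\}=a_{23}.\tag{R}$$
The second identity is absent when $d=2$. Section 6 shows that $W$ obstructs stability for $\alpha<1$, and that $\Xi$ obstructs it for $\alpha\le1/2$.

## 4 Algebraic Classification

This section solves the identities (R). We first treat dimension three. We then assemble the three-dimensional solutions into a Clifford module.

Operators of Dirac type satisfy (R). Indeed, $\gamma(P)$ commutes with $\rho(P)$ and has square $-1$, while (2.1) gives
$$\{a_{12},a_{13}\}=\gamma_2\gamma_3[\rho^E_{12},\rho^E_{13}]=a_{23}.$$

### 4.1 Dimension Three

For a unit vector $u\in\mathbb R^3$, put $J(u)=i\rho(*u)$ and $q(u)=q(*u)$. Let $\sigma(u)=i\gamma(*u)$ be the Pauli matrices on $\mathbb C^2$, and let $V_j$ be the representation of spin $j$. The following pairs satisfy (R):
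$$\mathbf H_0=V_0,\quad \mathbf H_1=V_1,\qquad q(u)=J(u)^2;$$
$$\mathbf D_j=\mathbb C^2\otimes V_j\quad(j=0,1,\tfrac32,2,\dots),\qquad q(u)=\sigma(u)J(u).$$

**Lemma 4.1 (Three-dimensional solutions).** For $d=3$, every pair satisfying (R) is an orthogonal sum of copies of $\mathbf H_0$, $\mathbf H_1$ and the $\mathbf D_j$.

*Proof.* In an orthonormal basis, put $a_k=\frac12-q(e_k)$, $T=\sum_k a_k$ and $\Omega=\sum_k a_k^2$. Let $\mathbf J^2=\sum_kJ(e_k)^2$. The first identity in (R) gives
$$\Omega=\mathbf J^2+T-\tfrac34.$$
The operator $T$ is the trace of a quadratic form. Hence $T$ and $\Omega$ do not depend on the basis, and they commute with $\rho$.

By the second identity, the Hermitian operators $\sigma(e_k)\otimes a_k$ on $\mathbb C^2\otimes V$ satisfy the angular momentum commutation relations. Their Casimir is $1\otimes\Omega$. Thus $\Omega$ commutes with every $q(u)$, and its eigenvalues have the form $j(j+1)$ with $2j\in\mathbb Z_{\ge0}$. Restrict to one eigenspace and put $s=j+\frac12$.

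The second identity also gives $T^2=\Omega+T$. So $T=\frac12-s\tau$ with $\tau^2=1$, and $\mathbf J^2=s^2+s\tau$. The eigenspaces $\tau=1$ and $\tau=-1$ therefore give
$$V=(V_{j+1/2}\otimes\mathbb C^{n_+})\oplus(V_{j-1/2}\otimes\mathbb C^{n_-}),$$
where the second part is absent if $j=0$.

Next, the identity $\{T,a_3\}=2a_3^2+T-a_3$ becomes
$$s\{\tau,q(u)\}=2J(u)^2.$$
Hence the diagonal blocks of $q(u)$ are $\pm J(u)^2/s$. For $j=0$ this gives copies of $\mathbf D_0$.

The off-diagonal block is an equivariant linear function on $\operatorname{Sym}^2\mathbb C^3=V_0\oplus V_2$, and
$$\operatorname{Hom}(V_{j-1/2},V_{j+1/2})=V_1\oplus\dots\oplus V_{2j}.$$
For $j=\frac12$ this block therefore vanishes, and we obtain copies of $\mathbf H_0$ and $\mathbf H_1$.

For $j\ge1$ the block is $w(u)\otimes B$, with $w$ unique up to scale. The diagonal blocks of $q(u)^2=J(u)^2$ say that $ww^*\otimes BB^*$ and $w^*w\otimes B^*B$ equal
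$$\big(J(u)^2-J(u)^4/s^2\big)\otimes1$$
on their respective spaces. This operator is nonzero on both, since both contain the weight $j-\frac12\in(0,s)$. The same equations hold in $\mathbf D_j$, and we scale $w$ so that $B=1$ there. Comparison gives $BB^*=1$ and $B^*B=1$. Thus $V$ is a sum of copies of $\mathbf D_j$. ∎

### 4.2 Main Classification Theorem

**Theorem 4.2 (Characterization of Dirac type).** For every $d\ge2$, a natural Laplacian satisfies (R) if and only if it has Dirac type.

*Proof.* Assume (R). If $d=2$, then $q$ commutes with $\rho$. So $V$ splits into lines of weight $n$ on which $q=\pm n$. Such a line is the tensor product of the half-spinor line of weight $\pm\frac12$ with a line of weight $n\mp\frac12$, and (2.1) holds on it.

Let $d\ge3$. We may assume that $V$ has no proper nonzero summand. Then $-1\in\mathrm{Spin}(d)$ acts by a scalar, so the weights all lie in $\mathbb Z$ or all lie in $\frac12+\mathbb Z$. Put $J=i\rho_{12}$ and let $\ell$ be the largest weight. For a unit vector $e\perp e_1,e_2$, put $\mathbb R^3_e=\operatorname{span}(e_1,e_2,e)$. Lemma 4.1 applies to the restriction of $(\rho,q)$ to $\mathbb R^3_e$.

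Suppose first that $\ell\in\{0,1\}$. Then only $\mathbf H_0$ and $\mathbf H_1$ occur, so $q(P)=-\rho(P)^2$. The highest weights of $V$ have entries in $\{0,\pm1\}$, so all its irreducible constituents occur in $\Lambda^*\mathbb C^d$. Thus $L$ has Hodge type.

In the remaining cases put $j=\ell-\frac12\in\{0,1,\frac32,\dots\}$.

*Step 1: a Clifford module inside $V$.* Define
$$X=\ker(J-\ell)\ \oplus\ \big(\ker(J-\ell+1)\cap\ker(q_{12}+\ell-1)\big),$$
and let $\varphi:X\to V$ be the inclusion. The space $X$ is nonzero and does not depend on $e$.

Decompose $V$ over $\mathbb R^3_e$. The pieces $\mathbf H_0$ and $\mathbf H_1$ contribute nothing to $X$: if they occur, then $\ell\ge2$, whereas their weights are at most $1$ and $q_{12}\ge0$ on them. The other pieces are $\mathbf D_{j'}$ with $j'\le j$, and there $q_{12}=\sigma(e)J$. It follows that
$$X=\bigoplus_{\text{copies of }\mathbf D_j}\mathbb C^2\otimes(\text{highest weight vector of }V_j).\tag{4.1}$$

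For $y\perp e_1$, define the skew-Hermitian operator
$$c(y)=2\varphi^*\rho(e_1\wedge y)\varphi+2ij\,\langle y,e_2\rangle$$
on $X$. It is linear in $y$. If $y\in\mathbb R^3_e$, then (4.1) shows that $c(y)$ is Clifford multiplication by $e_1\wedge y$ on the factor $\mathbb C^2$. Every $y$ lies in some $\mathbb R^3_e$, so $c(y)^2=-|y|^2$ for all $y\perp e_1$.

Therefore $e_1y\mapsto c(y)$ makes $X$ a module over the even Clifford algebra $\mathrm{Cl}^0(\mathbb R^d)$. Write $\gamma(P)$ for the action of a bivector. For $P\in\Lambda^2\mathbb R^3_e$, it agrees with the action on $\mathbb C^2$ in (4.1), because $e_1e_2$ and $e_1e$ generate $\mathrm{Cl}^0(\mathbb R^3_e)$.

*Step 2: propagation to all planes.* Let $\mathrm{Spin}(d)$ act on $X$ through this Clifford structure. Its Lie algebra acts on $\operatorname{Hom}(X,V)$ by
$$Y\cdot\psi=\rho(Y)\psi-\tfrac12\psi\gamma(Y).$$
Define
$$Z(P)\psi=q(P)\psi+\rho(P)\psi\gamma(P).$$
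This expression is quadratic in $P$. It extends to complex decomposable bivectors, and the extension is equivariant under the complexified group.

Put $z=e_1+ie_2$, and extend the inner product complex bilinearly. Description (4.1) has two consequences.

- By (2.1), $Z(P)\varphi=0$ for $P\in\Lambda^2\mathbb R^3_e\otimes\mathbb C$. Hence $Z(\bar z\wedge y)\varphi=0$ for every real $y$, and then for every complex $y$.
- We have $(z\wedge e)\cdot\varphi=0$, since $z\wedge e$ raises weights and kills the highest vector of $V_j$. By linearity, $\varphi$ is fixed by $\exp(z\wedge w)$ for every complex $w\perp e_1,e_2$.

Equivariance now gives $Z(x\wedge y)\varphi=0$ for all $y$ and all
$$x=\exp(z\wedge w)\bar z=\bar z+2w-\langle w,w\rangle z.$$
These are precisely the null vectors with $\langle x,z\rangle=2$. A real plane $f_1\wedge f_2$ equals $x\wedge f_2$ for the null vector $x=f_1+if_2$, and $\langle x,z\rangle\neq0$ for a dense set of planes. By homogeneity and continuity, $Z(P)\varphi=0$ for every plane.

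*Step 3: the twisting representation.* Let
$$E=\{\psi\in\operatorname{Hom}(X,V):Z(P)\psi=0\text{ for all planes }P\}.$$
This is a representation of $\mathrm{Spin}(d)$, and it contains $\varphi$. The evaluation map $X\otimes E\to V$ is nonzero and equivariant. By the definition of $E$, it intertwines $-\rho(P)\gamma(P)$ with $q(P)$. By Schur's lemma, a multiple of its adjoint embeds $V$ isometrically as a summand of $X\otimes E$.

Finally, $X$ is a $\mathrm{Cl}^0$-summand of the Clifford module $S=\mathrm{Cl}\otimes_{\mathrm{Cl}^0}X$. So $V$ is a summand of $S\otimes E$. ∎

**Lemma 4.3 (The second obstruction).** If $d\ge3$ and $L$ has Dirac type but not Hodge type, then $\Xi(K_1,K_2)\ne0$ on $V$ for some $K_1,K_2$.

*Proof.* Restrict to $\operatorname{span}(e_1,e_2,e_3)$. If only $\mathbf H_0$ and $\mathbf H_1$ occurred, then $L$ would have Hodge type, as in the preceding proof. So some $\mathbf D_j$ occurs. Take $K_1,K_2$ supported on $\operatorname{span}(e_2,e_3)$.

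On $\mathbf D_0$ we have $A=0$, and any noncommuting pair works. On $\mathbf D_j$ with $j\ge1$, the two coordinate projections give
$$\Xi=\gamma_2\gamma_3\{\rho^E_{12},\rho^E_{13}\}.$$
In terms of raising and lowering operators about $e_1$, this anticommutator is a nonzero multiple of $J_+^2-J_-^2$. It is nonzero on $V_j$. ∎

## 5 Stability under Metric Perturbations

This section proves the positive half of the classification. For operators of Dirac type, it is enough to estimate $(D_h-i)^{-1}$. Indeed, $(D_h^2+1)^{-1}$ is the product of this operator with its adjoint, and it preserves the summand $V$.

### 5.1 Estimates in All Dimensions

**Lemma 5.1 (Correctors).** Let $D,D'$ be self-adjoint. Let $U$ map a core of $D$ into the domain of $D'$, with
$$\|Uu-u\|+\|D'Uu-Du\|\le\eta\|(D-i)u\|.$$
Then $\|(D'-i)^{-1}-(D-i)^{-1}\|\le2\eta$.

*Proof.* Put $f=(D-i)u$. Then $(D'-i)Uu=f+r$ with $\|r\|\le\eta\|f\|$, and
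$$(D'-i)^{-1}f-u=Uu-u-(D'-i)^{-1}r.$$
Such $f$ are dense. ∎

Part (a) of the next proposition is standard. Part (c) is due to Dodziuk (1982) and Axelsson et al. (2006). We include short proofs.

**Proposition 5.2 (General stability bounds).** At every metric:

(a) every natural Laplacian is $C^1$-stable;

(b) every operator of Dirac type is $C^\alpha$-stable for $\alpha>1/2$;

(c) every operator of Hodge type is $C^0$-stable.

*Proof.* (a) By (2.3), $\|L_h-L\|_{H^1\to H^{-1}}\le C\|h\|_{C^1}$ for small $h$. For large $c$, the operators $L_h+c$ are therefore uniformly coercive on $H^1$. The resolvent identity gives the bound.

(b) Multiplication by a $C^\alpha$ function is bounded on $H^{1/2}$, as the Gagliardo seminorm shows, and on $H^{-1/2}$ by duality. In local frames, multiplication by $\partial_jh_{kl}$ is the commutator $[\partial_j,h_{kl}]$. Thus (2.2) gives
$$\|D_h-D\|_{H^{1/2}\to H^{-1/2}}\le C\|h\|_{C^\alpha}.$$
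Since $D-i:H^{1/2}\to H^{-1/2}$ is invertible, a Neumann series finishes the proof.

(c) The transported exterior derivative is $d_h=BdB^{-1}$, where $B$ is a positive bundle endomorphism with $B=1+O(|h|)$. Let $\Pi$ be the orthogonal projection onto $\ker d_h$. For smooth $u$, put
$$Uu=(1-\Pi)Bu+\Pi B^{-1}u.$$
The operator $d_h^*=B^{-1}d^*B$ vanishes on the range of $1-\Pi$. Hence $d_hUu=Bdu$ and $d_h^*Uu=B^{-1}d^*u$. Lemma 5.1 applies to $d+d^*$ with $\eta=C\|h\|_{C^0}$. ∎

### 5.2 Surfaces

We use the following facts from quasiconformal theory (Astala et al., 2009, Chapters 4–5). The Cauchy transform $\mathcal C$ inverts $\bar\partial$ on compactly supported functions. The Beurling transform $\mathcal B=\partial\mathcal C$ is bounded on $L^p(\mathbb C)$ for $1<p<\infty$. If $\mu\in C_c^\infty(\mathbb C)$ and $\|\mu\|_\infty<1$, then
$$f=z+\mathcal C(1-\mu\mathcal B)^{-1}\mu$$
is the unique diffeomorphism with $\bar\partial f=\mu\,\partial f$ and $f=z+O(1/z)$. The branch of $\log\partial f$ that vanishes at infinity depends holomorphically on $\lambda$ when $\mu$ is replaced by $\lambda\mu$.

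**Theorem 5.3 (Uniform-norm stability on surfaces).** If $d=2$, every operator of Dirac type is $C^0$-stable at every metric.

*Proof.* We first record a weight estimate. Fix a disc containing $\operatorname{supp}\mu$ and a real number $n$. For small $\|\mu\|_\infty$,
$$\|(\partial f)^n-1\|_{L^6(\text{disc})}\le C\|\mu\|_\infty.\tag{5.1}$$
To see this, take $\|\mu\|_\infty\le\delta_0$, with $\delta_0$ small depending on $n$. The Neumann series in $L^p$ bounds $|f-z|$ and the integrals of the required positive powers of $|\partial f|$. The same bounds hold for $f^{-1}$, whose Beltrami coefficient has the same supremum norm and uniformly bounded support. Negative powers are then bounded by a change of variables:
$$\int_{\text{disc}}|\partial f|^{-2s}\le\int_{\text{disc}}(\operatorname{Jac}f)^{-s}=\int_{f(\text{disc})}(\operatorname{Jac}f^{-1})^{s+1}.$$
So $(\partial f)^n$ is uniformly bounded in $L^6$. Apply the Schwarz lemma to the family $\lambda\mu$, with $|\lambda|<\delta_0/\|\mu\|_\infty$, to obtain (5.1).

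We may assume that $S=\mathbb C^2$ and that $E$ is a line. Put $\delta=\|h\|_{C^0}$. Cover $\mathcal M$ by finitely many $g$-isothermal discs, each relatively compact in a larger one. On such a disc, the transported complex coframe is
$$\vartheta=e^{\phi}(dz+\mu\,d\bar z),$$
where $\phi$ is real and both $\mu$ and the change in $\phi$ are $O(\delta)$. Cut $\mu$ off outside the smaller disc. Then $df=p\,\vartheta$ on that disc, with $p=e^{-\phi}\partial f$. The dual frame $Z,\bar Z$ is given by
$$\bar Z=e^{-\phi}(1-|\mu|^2)^{-1}(\bar\partial-\mu\partial).$$

The bundle $S\otimes E$ is a sum of two integer or half-integer powers of the canonical bundle. The operator $D_h$ is off-diagonal, with entries proportional to $\nabla_{\bar Z}$ and $\nabla_Z$, conjugated by the volume factor. Since $(df)^n$ is holomorphic and $\nabla$ is unitary, in the frame $\vartheta^n$ we have
$$\nabla_{\bar Z}=p^{n}\bar Z\,p^{-n},\qquad \nabla_Z=\bar p^{\,-n}Z\,\bar p^{\,n}.$$
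Consequently $D_h=\Phi_hD^\mu\Psi_h$. Here $D^\mu$ is off-diagonal with entries $\bar\partial-\mu\partial$ and its conjugate, and $\Phi_h,\Psi_h$ are diagonal. By (5.1), $\Phi_h^{-1}$ and $\Psi_h^{-1}$ differ from their values at $h=0$ by $O(\delta)$ in $L^6$.

The operator $\mathcal C(1-\mu\mathcal B)^{-1}$ and its conjugate give a right inverse $G^\mu$ of $D^\mu$. On the disc, $\|G^\mu-G^0\|_{L^{3/2}\to L^3}=O(\delta)$. By Hölder's inequality, the local right inverse $G_h=\Psi_h^{-1}G^\mu\Phi_h^{-1}$ of $D_h$ satisfies
$$\|G_h-G_0\|_{L^2\to L^2}\le C\delta.$$
Also, $G_0Dv=v$ for compactly supported smooth $v$.

Choose a partition of unity $\chi_k$ subordinate to the discs, and cutoffs $\tilde\chi_k$ equal to $1$ near $\operatorname{supp}\chi_k$. For smooth $u$, set
$$Uu=\sum_k\tilde\chi_kG_{k,h}D(\chi_ku),\qquad r_k=(G_{k,h}-G_{k,0})D(\chi_ku).$$
Then $Uu$ is smooth, and
$$Uu-u=\sum_k\tilde\chi_kr_k,\qquad D_hUu-Du=\sum_k[D_h,\tilde\chi_k]r_k.$$
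The commutators are uniformly bounded by (2.2), and $\|r_k\|\le C\delta\|u\|_{H^1}$. Lemma 5.1 completes the proof. ∎

## 6 Instability under Oscillating Metrics

This section shows that the obstructions $W$ and $\Xi$ change the spectrum at every metric.

### 6.1 Local Setup and Heat Invariants

Inside any given nonempty open set, choose a small ball $O$ with a function $t$ satisfying $|dt|=1$. Choose an oriented orthonormal frame on $O$ with $e_1=\nabla t$. The matrices $K,K_1,K_2$ below are constant in this frame and annihilate $e_1$. Both homogenization lemmas also hold, with the same proofs, on $\mathbb T^d$ with $t=x^1$, constant amplitudes and $1/\varepsilon\in\mathbb N$.

Consider an operator $\tilde\nabla^*\tilde\nabla+Y$, where $\tilde\nabla$ is a unitary connection with curvature $\Omega$ and $Y$ is Hermitian. The heat trace formulas of Gilkey (1975), also given by Vassilevich (2003, §4.1), show after integration by parts that the following are spectral invariants:
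$$I_4=\int\operatorname{tr}\Big(\tfrac12Y^2+\tfrac1{12}\Omega_{ij}\Omega_{ij}-\tfrac16\mathrm{Scal}\,Y\Big)+\text{const}(g),$$
$$I_6=\frac1{360}\int\operatorname{tr}\big(-30Y_{;i}Y_{;i}-4\Omega_{ij;k}\Omega_{ij;k}+2\Omega_{ij;j}\Omega_{ik;k}\big)+\int p_g(Y,\Omega).$$
Repeated indices are summed. The term $p_g$ is a polynomial in the undifferentiated $Y$ and $\Omega$, whose coefficients are fixed when $g$ is fixed.

### 6.2 Operators Not of Dirac Type

**Lemma 6.1 (Second-order homogenization).** Let $K$ be diagonal, let $\chi\in C_c^\infty(O)$ be real, and put $h_\varepsilon=\varepsilon\chi\sin(t/\varepsilon)K$. The operators $L_{h_\varepsilon}$ are uniformly bounded below. They converge in the norm resolvent sense to $L+\frac12\chi^2W(K)$.

*Proof.* Put $c_\varepsilon=\cos(t/\varepsilon)$. Since $\nabla h_\varepsilon=c_\varepsilon\chi\,dt\otimes K+O(\varepsilon)$, formula (2.3) gives
$$L_{h_\varepsilon}=L+\nabla^*\!\circ c_\varepsilon\beta+c_\varepsilon\beta^*\nabla+c_\varepsilon^2\kappa+O(\varepsilon)\tag{6.1}$$
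as maps $H^1\to H^{-1}$. Here $\beta$ and $\kappa$ now denote the universal expressions evaluated at $h=0$ and $\nabla h=\chi\,dt\otimes K$. In particular, $L_{h_\varepsilon}+c$ is uniformly coercive on $H^1$ for large $c$.

Split $\beta=dt\otimes\beta_1+\beta^\perp$, and put $U=1-\varepsilon\sin(t/\varepsilon)\beta_1$. Then
$$\nabla Uu+c_\varepsilon\beta Uu=\nabla u+c_\varepsilon\beta^\perp u+O(\varepsilon)(|u|+|\nabla u|).$$
Moreover $\nabla^*(c_\varepsilon\beta^\perp u)=c_\varepsilon\nabla^*(\beta^\perp u)$, because $\beta^\perp$ has no $dt$ component. Up to an error $O(\varepsilon)\|u\|_{H^1}$ in $H^{-1}$, we obtain
$$L_{h_\varepsilon}Uu=Lu+c_\varepsilon\big(\nabla^*(\beta^\perp u)+\beta^*\nabla u\big)+c_\varepsilon^2(\kappa-\beta_1^*\beta_1)u.$$

For $v$ supported in $\operatorname{supp}\chi$ and $k=1,2$, integration by parts along $e_1$ gives
$$\|\cos(kt/\varepsilon)v\|_{H^{-1}}\le C\varepsilon\|v\|_{H^1}.$$
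Put $\tilde L=L+\frac12(\kappa-\beta_1^*\beta_1)$. It follows that
$$\|(L_{h_\varepsilon}+c)Uu-(\tilde L+c)u\|_{H^{-1}}\le C\varepsilon\|u\|_{H^2}.$$
Take $u=(\tilde L+c)^{-1}f$ and apply $(L_{h_\varepsilon}+c)^{-1}$. This proves norm resolvent convergence to $\tilde L$.

The matrix $\kappa-\beta_1^*\beta_1$ is a universal quadratic function of $\chi K$, so we may identify it on the torus with $\chi=1$. On sections depending only on $t$, (3.4) has the form (6.1), with $-A(K)$ and $A(K)^2+W(K)$ in place of $\beta_1$ and $\kappa$. The same computation gives the limit $-\partial_t^2+\frac12W(K)$. Uniqueness of the limit proves the formula. ∎

**Proposition 6.2 (Instability below one derivative).** If $L$ does not have Dirac type, it is $C^\alpha$-unstable at every metric for every $\alpha<1$.

*Proof.* By Theorem 4.2, $W(K)\neq0$ for some diagonal $K$. Fix $\chi\ne0$. The invariant $I_4(L+\frac s2\chi^2W(K))$ is a quadratic polynomial in $s$ with positive leading coefficient. After rescaling $\chi$, the limit in Lemma 6.1 is therefore not isospectral to $L$. The eigenvalues of $L_{h_\varepsilon}$ converge to those of this limit, while $\|h_\varepsilon\|_{C^\alpha}=O(\varepsilon^{1-\alpha})$. ∎

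### 6.3 Operators of Dirac Type

On $S\otimes E$, each $A(K)$ anticommutes with $\gamma_1$. Thus $\Xi=\Xi(K_1,K_2)$ is skew-Hermitian and commutes with $\gamma_1$.

**Lemma 6.3 (First-order homogenization).** Let $(p_1,p_2)$ be a smooth $2\pi$-periodic plane curve such that $p_1p_2'-p_2p_1'$ has mean $1$. Let $\theta,\chi\in C_c^\infty(O)$ be real, with $\chi=1$ on $\operatorname{supp}\theta$. Put
$$h_\varepsilon=\sqrt\varepsilon\,\big(\theta\,p_1(t/\varepsilon)K_1+\chi\,p_2(t/\varepsilon)K_2\big).$$
Then $D_{h_\varepsilon}\to D+\frac12\theta\gamma_1\Xi$ in the norm resolvent sense.

*Proof.* Write $h_\varepsilon=\sqrt\varepsilon\,H(x,t/\varepsilon)$, and use a dot for the derivative in the periodic variable. Formula (3.3) determines the universal coefficient in (2.2) on derivatives of the form $dt\otimes\dot H$. Since
$$(e^h)'e^{-h}=h'+\tfrac12[h,h']+O(|h|^2|h'|),$$
the zeroth-order part of $D_{h_\varepsilon}$ is
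$$-\gamma_1\Big(\varepsilon^{-1/2}A(\dot H)+\tfrac12\rho([H,\dot H])\Big)+O(\sqrt\varepsilon).$$

The periodic function $G=A(\dot H)A(H)+\frac12\rho([H,\dot H])$ has mean $-\frac12\theta\,\Xi$. Let $U_2$ be the mean-zero periodic solution of $\dot U_2=G+\frac12\theta\,\Xi$, and put
$$U=1+\sqrt\varepsilon\,A(H)+\varepsilon U_2.$$
Because $e^{-h}e_1=e_1$, derivatives in the fast variable are multiplied by exactly $\gamma_1$. The terms of order $\varepsilon^{-1/2}$ cancel, and
$$D_{h_\varepsilon}Uu=Du+\gamma_1(\dot U_2-G)u+O(\sqrt\varepsilon)(|u|+|\nabla u|).$$
Now apply Lemma 5.1. ∎

**Proposition 6.4 (Instability at half a derivative).** If $d\ge3$ and $L$ has Dirac type but not Hodge type, it is $C^{1/2}$-unstable at every metric.

*Proof.* Choose $K_1,K_2$ by Lemma 4.3. The curves
$$p^{(n)}(s)=n^{-1/2}\sum_{k=1}^n2^{-k}\big(\cos4^ks,\ \sin4^ks\big)$$
satisfy the normalization in Lemma 6.3. They also satisfy $|p^{(n)}|\le n^{-1/2}$ and
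$$|p^{(n)}(s)-p^{(n)}(s')|\le n^{-1/2}\sum_k2^{-k}\min(2,4^k|s-s'|)\le Cn^{-1/2}|s-s'|^{1/2}.$$
For fixed $\theta$, the corresponding perturbations have $C^{1/2}$ norm $O(n^{-1/2})$, uniformly in $\varepsilon\le1$. Choosing $\varepsilon_n$ small enough gives $h_n\to0$ in $C^{1/2}$ and
$$L_{h_n}\longrightarrow\tilde L_\theta:=\big(D+\tfrac12\theta\gamma_1\Xi\big)^2\big|_V$$
in the norm resolvent sense. The square preserves $V$, because it is a limit of operators that do. All these operators are nonnegative, so their eigenvalues converge. It remains to find $\theta$ for which $\tilde L_\theta$ is not isospectral to $L$.

Expanding the square gives $\tilde L_\theta=\tilde\nabla^*\tilde\nabla+Y$, where
$$\tilde\nabla_j=\nabla_j+\theta w_j,\qquad w_j=-\tfrac14\{\gamma_j,\gamma_1\Xi\}\big|_V.$$
In particular $w_1=\frac12\Xi|_V\neq0$. For a smooth linear bundle map $y$, we have
$$Y=Y_0+y(d\theta)+\cdots,\qquad \Omega=\Omega_0+d\theta\wedge w+\cdots,$$
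where the omitted terms are fixed smooth multiples of $\theta$ and $\theta^2$.

Near a point of $O$, choose a function $s$ such that $\xi=ds$ has length one and is dual to $e_2$ at that point. Let $\zeta$ be a cutoff that is nonzero there. Using Hilbert–Schmidt norms, put
$$\mathsf X=\int\zeta^2|y(\xi)|^2,\qquad \mathsf Z=\int\zeta^2\sum_{i,j}|\xi_iw_j-\xi_jw_i|^2>0.$$

First take $\theta=\nu^{-1}\zeta\cos(\nu s)$ and let $\nu\to\infty$. Terms linear in the oscillation tend weakly to zero, and $\Omega$ is skew-Hermitian. Hence
$$I_4(\tilde L_\theta)-I_4(L)\to\tfrac12\big(\tfrac12\mathsf X-\tfrac1{12}\mathsf Z\big).$$

Next take $\theta=\nu^{-2}\zeta\cos(\nu s)$. Now $Y$ and $\Omega$ converge uniformly, and only the derivative terms of $I_6$ contribute. Since
$$\sum_i\Big|\sum_j\xi_j(\xi\wedge w)_{ij}\Big|^2=\tfrac12\sum_{i,j}|(\xi\wedge w)_{ij}|^2,$$
we obtain
$$I_6(\tilde L_\theta)-I_6(L)\to\tfrac12\big(-\tfrac1{12}\mathsf X+\tfrac1{120}\mathsf Z\big).$$

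If every $\tilde L_\theta$ were isospectral to $L$, then $\mathsf Z=6\mathsf X=10\mathsf X$. This contradicts $\mathsf Z>0$. ∎

## 7 Main Theorem and Consequences for Neural Operators

This section combines the preceding results and applies them to spectral layers.

### 7.1 Main Stability Theorem

**Theorem 7.1 (Classification by Hölder exponent).** For a natural Laplacian $L$ in dimension $d\ge2$, define $\mathcal I(L)\subset[0,1]$ as follows.

| Type of $L$ | $d=2$ | $d\ge3$ |
|---|---|---|
| Hodge | $[0,1]$ | $[0,1]$ |
| Dirac but not Hodge | $[0,1]$ | $(\frac12,1]$ |
| Not Dirac | $\{1\}$ | $\{1\}$ |

Let $(\mathcal M,g)$ be any manifold as in Section 2.1, and let $\alpha\in[0,1]$. If $\alpha\in\mathcal I(L)$, then $L$ is $C^\alpha$-stable at $g$. Otherwise $L$ is $C^\alpha$-unstable at $g$, through perturbations supported in any prescribed nonempty open set.

*Proof.* Proposition 5.2 and Theorem 5.3 give stability. Propositions 6.2 and 6.4 give instability. Stability passes to larger exponents, and instability passes to smaller ones. ∎

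### 7.2 Spectral Layers and Networks

Following Cheng (2026), with $L$ in place of the Hodge Laplacian, consider a network $\mathcal N_h$ with layers
$$u\mapsto\sigma_\ell\big(m_\ell(L_h)u+b_\ell u\big).$$
Assume that $m_\ell\in C_c^\infty(\mathbb R)$, that the scalar fields $b_\ell$ are fixed and bounded, and that the $\sigma_\ell$ are globally Lipschitz radial maps.

**Corollary 7.2 (Stability of networks).**

(a) If $\alpha\in\mathcal I(L)$, then $\|\mathcal N_h(f)-\mathcal N_0(f)\|\le C\|h\|_{C^\alpha}\|f\|$ for small $\|h\|_{C^\alpha}$.

(b) Let $\alpha\notin\mathcal I(L)$, and let $m\in C_0(\mathbb R)$ not vanish identically on $[0,\infty)$. On $\mathbb T^d$ with trivial spin structure, there are $h_n\to0$ in $C^\alpha$ and a smooth section $f$ such that $m(L_{h_n})f\not\to m(L)f$.

*Proof.* (a) Write $m_\ell(L_h)=F_\ell((L_h+c)^{-1})$ with $F_\ell\in C_c^\infty(\mathbb R)$. For bounded self-adjoint $X,Y$, we have $\|e^{isX}-e^{isY}\|\le|s|\|X-Y\|$. Fourier inversion therefore gives
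$$\|m_\ell(L_h)-m_\ell(L)\|\le C\|h\|_{C^\alpha}.$$
Radial maps commute with the fibre identification. Conjugating them by the volume factor changes them by $O(|h||u|)$. Induction over the layers proves the bound.

(b) Suppose that $m(L_{h_n})f\to m(L)f$ for all such sequences and all smooth $f$.

If $L$ does not have Dirac type, Lemma 6.1 gives $m(L+sW(K))=m(L)$ for all $s>0$. Choose $K$ so that $W(K)$ has an eigenvalue $w\ne0$. Then
$$m(|k|^2+sw)=m(|k|^2)\qquad(k\in\mathbb Z^d,\ s>0).$$
Since $m$ decays, it vanishes on these half-lines. They cover $(0,\infty)$, a contradiction.

If $L$ has Dirac type, use the sequence from Proposition 6.4 with constant $\theta$. On constant sections, its limit is $\frac14\theta^2\,\Xi^*\Xi$, and $\Xi\neq0$ on $V$. Varying $\theta$ shows that $m$ is constant on $[0,\infty)$, hence zero there. ∎

### 7.3 Discussion and Consequences

(i) **Vector fields.** In dimension $d\ge3$, the proof of Theorem 4.2 shows that the Hodge Laplacian is the only natural Laplacian on 1-forms satisfying (R). Every other choice requires $C^1$ control of the metric.

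(ii) **The connection Laplacian.** On any nontrivial feature type, it violates the first identity in (R), including when $d=2$. For example, the metrics $dt^2+e^{2k\varepsilon\sin(t/\varepsilon)}dy^2$ on $\mathbb T^2$ converge uniformly to the flat metric. The Hodge eigenvalues converge to the flat ones. The connection eigenvalues on vector fields converge to the flat ones plus $k^2/2$.

(iii) **Other standard operators.** The Lichnerowicz Laplacian on symmetric 2-tensors has $q(P)=-\rho(P)^2$, and violates (R) at weight $2$. The scalar operator $\Delta+b\,\mathrm{Scal}$ violates (R) whenever $b\ne0$.

(iv) **Higher-order features on surfaces.** A line of weight $n\neq0$ has exactly two $C^0$-stable natural Laplacians, namely $\nabla^*\nabla\pm\frac n2\mathrm{Scal}$. They correspond to the holomorphic and antiholomorphic energies used for direction fields by Knöppel et al. (2013). Every strict convex combination of the two requires $C^1$ control.

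(v) **Coupling feature types.** In dimension three, Lemma 4.1 shows that every natural Laplacian on traceless symmetric 2-tensors requires $C^1$ control. A suitable curvature coupling to vector fields gives $\mathbf D_{3/2}=V_1\oplus V_2$, which is stable for all $\alpha>1/2$.

## 8 Conclusion

For Laplace-type operators with a natural potential linear in the curvature, the critical Hölder exponent is always $0$, $1/2$ or $1$. It depends only on the algebraic data $(V,Q)$. In dimension at least three, asking for stability under small length distortions forces both differential forms and the Hodge Laplacian. Within this class, that gives a uniqueness theorem for the choice made in Cheng's architecture.

The classification does not cover operators with non-scalar principal symbol, manifolds with boundary, or layers that are not functions of a Laplacian.
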